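\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PW}{\mathcal{PW}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\di}[1]{\,\mathrm{d}#1}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Adaptive Convergence and Strong Divergence for Spherical Partial Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spherical partial sums of Fourier series in $d\geq2$ variables or, equivalently, multivariate Shannon series truncated to balls. By Fefferman's theorem, no fixed sequence of radii gives norm convergence for all functions in $L^p$ unless $p=2$. We show that the situation changes if the radii may depend on the function. Every $f\in L^p(\T^d)$ has a sequence of spherical sums converging to it in norm if and only if $2d/(d+1)\leq p\leq 2(d+1)/(d-1)$. In the plane this is the range $4/3\leq p\leq6$. For all other $p$ there are functions whose sums diverge strongly, i.e., along every sequence of radii, and we characterize the lower bounds that can hold on all large dyadic intervals of radii. For continuous functions of two variables and the uniform norm, the critical speed of strong divergence is $R^{1/3}$, whereas the Lebesgue constants grow like $R^{1/2}$.
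\end{abstract}

\section{Introduction}

A series expansion has to be truncated before it can be used. In several variables the isotropic choice is to keep the terms whose indices lie in a ball. For a Fourier series this is ideal low-pass filtering with a circular passband. For a sampling series it means that the samples are used in the order of their distance from the origin.

Fefferman \cite{fef71} proved that this process is unstable in $L^p$ for every $p\neq2$. The Banach--Steinhaus theorem then produces functions for which \emph{some} of the partial sums are large. Boche and Farrell \cite{bf14} and Boche and M\"onich \cite{bm15} have stressed that such weak divergence does not exclude an adaptive method, in which the truncation points are chosen according to the signal. To exclude it one needs strong divergence, that is, a function for which \emph{all} late partial sums are large. In \cite{bm15} strong divergence is proved for several one-dimensional sampling series, at speeds arbitrarily close to the growth of the operator norms. That paper also asks in which cases strong divergence is impossible.

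In this paper we answer this question for spherical sums, in all dimensions $d\geq2$ and all $L^p$-norms. Adaptivity removes the divergence exactly when
\[
 \frac{2d}{d+1}\leq p\leq\frac{2(d+1)}{d-1}.
\]
The interval is closed, it is not symmetric under duality, and it contains exponents for which the operator norms grow like a power of the radius. Outside it we determine the speed of strong divergence.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:problem} formulates the problem and relates it to earlier work. The proofs are given in Sections~\ref{sec:wave}--\ref{sec:div}.

\section{Notation}\label{sec:notation}

Throughout, $d\geq2$ and
\[
 p_0=\frac{2d}{d+1},\qquad p_1=\frac{2(d+1)}{d-1}.
\]
We identify $\T^d=(\R/2\pi\Z)^d$ with $[-\pi,\pi)^d$ and use Lebesgue measure. We put $X^p=L^p(\T^d)$ for $1\leq p<\infty$ and $X^\infty=C(\T^d)$. Functions are complex valued, and $c_n(f)=(2\pi)^{-d}\int_{\T^d}f(x)\e^{-in\cdot x}\di{x}$. We write $a\lesssim b$ if $a\leq Cb$, where $C$ depends only on $d$, the exponents, and fixed auxiliary objects.

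For a function $\phi$ on $\R^d$, $\phi(D)$ is the Fourier multiplier operator with symbol $\phi$, on $\R^d$ or on $\T^d$. If $\phi$ ranges over a bounded subset of $C_c^\infty(\R^d)$, then Young's inequality and Poisson summation give, in both settings,
\begin{equation}\label{eq:young}
 \norm{\phi(2^{-k}D)f}_q\lesssim 2^{kd(1/p-1/q)}\norm{f}_p,\qquad 1\leq p\leq q\leq\infty,\quad k\geq-1 .
\end{equation}
This contains Nikol'ski\u{\i}'s inequality $\norm{g}_q\lesssim R^{d(1/p-1/q)}\norm{g}_p$ for trigonometric polynomials with spectrum in $|n|\leq R$, $R\geq1$.

We fix a smooth radial function $0\leq\psi\leq1$ with $\psi(\xi)=1$ for $|\xi|\leq1$ and $\psi(\xi)=0$ for $|\xi|\geq2$. The function $\beta(\xi)=\psi(\xi/2)-\psi(2\xi)$ is supported in $1/2\leq|\xi|\leq4$. We set $V_k=\psi(2^{-k}D)$ and $B_k=\beta(2^{-k}D)$.

\section{Problem Formulation and Discussion}\label{sec:problem}

\subsection{Adaptive Choice of the Radius}

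The spherical partial sums and their kernels are
\[
 (S_Rf)(x)=\sum_{|n|\leq R}c_n(f)\e^{in\cdot x},\qquad D_R(x)=\sum_{|n|\leq R}\e^{in\cdot x}.
\]
For this process the two questions considered in \cite{bm15} read as follows.

\medskip
\noindent\textbf{Question Q1:}\\
Can one find, for each $f\in X^p$, radii $R_m=R_m(f)\to\infty$ with $\sup_m\norm{f-S_{R_m}f}_p<\infty$?

\smallskip
\noindent\textbf{Question Q2:}\\
Can these radii be chosen independently of $f$?
\medskip

The answer to Q2 is negative for every $p\neq2$. Otherwise the operators $S_{R_m}$ would be uniformly bounded. The usual passage from $\T^d$ to $\R^d$ by Riemann sums \cite[Ch.~VII]{sw71} works along any sequence $R_m\to\infty$, so the ball would be an $L^p$-multiplier, contrary to \cite{fef71}. Our main result answers Q1.

\begin{theorem}\label{th:main}
Let $d\geq2$ and $1\leq p\leq\infty$. The following are equivalent.
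\begin{enumerate}
\item For every $f\in X^p$ there are radii $R_m\to\infty$ with $\norm{f-S_{R_m}f}_p\to0$.
\item There is no $f\in X^p$ with $\lim_{R\to\infty}\norm{S_Rf}_p=\infty$.
\item $p_0\leq p\leq p_1$.
\end{enumerate}
\end{theorem}

We obtain good radii by estimating the averages
\[
 \Av_{k,p}(f)=\int_1^2\norm{S_{2^kr}f}_p^p\di{r},\qquad k\geq0 .
\]
Averaging in the radius goes back to Stein's square function \cite{stein58}; see \cite{lrs14,lee18} for surveys. Although we have not seen it stated, the positive answer in the open interval $p_0<p<p_1$ can be extracted from this theory. For $p\leq2$ one uses the classical square function bound and Minkowski's inequality. For $p>2$ one uses the Stein--Tomas theorem and the localization argument of Fefferman and Stein \cite{fef73}. Strong divergence for $p<p_0$ is a fairly direct consequence of the classical two-sided estimate of Babenko and Il'in,
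\begin{equation}\label{eq:lebesgue}
 \norm{D_R}_1\asymp R^{(d-1)/2},\qquad R\geq1,
\end{equation}
see \cite[Theorem~1.1]{lif95}.

The main new points are the two endpoints, the strong divergence for $p>p_1$, and the exact speeds. At the endpoints the estimates for the individual scales are not summable. Lee, Rogers, and Seeger \cite{lrs14} summed the scales of Stein's square function without loss for $p>p_1$, which just excludes the exponent needed here. We reach it by combining their earlier single-scale estimate \cite{lrs12} with an orthogonality argument. The idea of using weak orthogonality of spherical waves in a restricted weak type estimate comes from Heo, Nazarov, and Seeger \cite{hns11}. At $p_0$, Kim and Seeger \cite{ks19} proved strong summability almost everywhere, which does not control the $L^{p_0}$-norms of the sums. Our result at $p_0$ uses logarithmic means, as does Smith's theorem for $H^1(\T)$ \cite{smith83}.

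\subsection{System Approximation}\label{sec:system}

For $1\leq p<\infty$, the Paley--Wiener space $\PW_\pi^p$ in $d$ variables consists of the signals
\[
 F(t)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}f(\omega)\e^{i\omega\cdot t}\di{\omega},\qquad f\in L^p(\T^d),
\]
normed by $\norm{f}_p$. A stable linear time-invariant (LTI) system $T$ multiplies $f$ by a bounded function $\hat h_T$, and $\norm{T}=\norm{\hat h_T}_\infty$. Since $F(n)=c_{-n}(f)$, the approximation
\[
 (T_RF)(t)=\sum_{|n|\leq R}F(n)h_T(t-n)
\]
has the spectrum $\hat h_T\,S_Rf$. Hence
\begin{equation}\label{eq:system}
 \norm{TF-T_RF}_{\PW_\pi^p}\leq\norm{T}\,\norm{f-S_Rf}_p ,
\end{equation}
with equality for the identity, in which case $T_RF$ is the Shannon series. Theorem~\ref{th:main} therefore also decides when these series can be made to converge in the $\PW^p_\pi$-norm by adaptive truncation. Two further questions arise:
\begin{enumerate}
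\item Can each good radius be found from finitely many samples?
\item If there are no good radii, how fast can the sums diverge?
\end{enumerate}
The first is answered in Corollary~\ref{co:rule}, the second in Theorems~\ref{th:above} and~\ref{th:below}.

\section{Reduction to the Wave Equation}\label{sec:wave}

From the supports of $\psi$ and $\beta$ we see that
\begin{equation}\label{eq:split}
 S_R=V_{k-1}+S_RB_k,\qquad 2^k\leq R\leq2^{k+1}.
\end{equation}
The first term is uniformly bounded. We treat the second by a Fourier transform in the radius, which leads to the wave propagator. We will use the standard kernel estimate: for radial $\phi\in C_c^\infty(\R^d\setminus\{0\})$ and every $N$,
\begin{equation}\label{eq:kernel}
 \left|\int_{\R^d}\e^{i(x\cdot\xi+t|\xi|)}\phi(\xi)\di{\xi}\right|
 \lesssim(1+|t|)^{-\frac{d-1}2}\bigl(1+\bigl||x|-|t|\bigr|\bigr)^{-N}.
\end{equation}
It follows from the asymptotics of the Fourier transform of the sphere \cite[Ch.~VIII]{stein93} by integration by parts in $|\xi|$. The following lemma is a well-known form of the Sobolev embedding, cf.\ \cite{herz68}.

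\begin{lemma}\label{le:sum}
Let $2<p<\infty$ and $m>0$. If finitely many functions $F_j\in L^2$ satisfy $\norm{F_j}_\infty\lesssim2^{jm/2}\norm{F_j}_2$, then
\[
 \Bigl\|\sum_jF_j\Bigr\|_p^p\lesssim\sum_ja_j^p,\qquad a_j=2^{jm(1/2-1/p)}\norm{F_j}_2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $F^*$ be the decreasing rearrangement of $F=\sum_jF_j$, and let $\eta=m\min(1/p,1/2-1/p)$. For $l\in\Z$, Chebyshev's inequality gives
\[
 F^*(2^{-lm})\leq\sum_{j\leq l}\norm{F_j}_\infty+2^{lm/2}\sum_{j>l}\norm{F_j}_2
 \lesssim2^{lm/p}\sum_j2^{-\eta|j-l|}a_j .
\]
Since $\norm{F}_p^p\lesssim\sum_l2^{-lm}F^*(2^{-lm})^p$, the claim follows from Young's inequality on $\Z$.
\end{IEEEproof}

Let $1<p<2$ and $\alpha=d(1/p-1/2)$. We apply the lemma on $\T^d$, with $m=d$ and the conjugate exponent $p'$, to $F_k=2^{-k\alpha}B_kh_k$. This gives $\norm{\sum_kF_k}_{p'}^{p'}\lesssim\sum_k\norm{h_k}_2^{p'}$, and by duality
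\begin{equation}\label{eq:embedding}
 \sum_{k\geq0}\bigl(2^{-k\alpha}\norm{B_kg}_2\bigr)^p\lesssim\norm{g}_p^p,\qquad g\in L^p(\T^d).
\end{equation}

Next, we put $I_0=[-1,1]$ and $I_j=\{t\in\R:2^{j-1}<|t|\leq2^j\}$ for $j\geq1$.

\begin{lemma}\label{le:radius}
Let $\nu$ be a complex measure on $[1/2,4]$ and $u(t)=\int\e^{its}\di{\nu(s)}$. For $2\leq p<\infty$ we have
\[
 \int_1^2|\nu([0,r])|^p\di{r}\lesssim\sum_{j\geq0}2^{-j(1+p/2)}\norm{u}_{L^2(I_j)}^p .
\]
\end{lemma}

\begin{IEEEproof}
The function $\Psi(r)=\nu((r-2,r])$ is bounded, has compact support, and equals $\nu([0,r])$ for $1\leq r\leq2$. Further,
\[
 \int_\R\Psi(r)\e^{itr}\di{r}=u(t)\,\frac{\e^{2it}-1}{it}.
\]
Let $F_j$ be the part of $\Psi$ with frequencies in $I_j$. Then $\norm{F_j}_2\lesssim2^{-j}\norm{u}_{L^2(I_j)}$ and $\norm{F_j}_\infty\lesssim2^{j/2}\norm{F_j}_2$. For $p=2$ the claim follows from orthogonality, and for $p>2$ from Lemma~\ref{le:sum} with $m=1$ and Fatou's lemma.
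\end{IEEEproof}

\section{Behavior of the Spherical Sums for $2\leq p\leq p_1$}\label{sec:upper}

In this section we show that, up to and including $p_1$, the spherical sums are bounded on average over each dyadic interval of radii.

\begin{theorem}\label{th:upper}
Let $2\leq p\leq p_1$. Then $\Av_{k,p}(f)\lesssim\norm{f}_p^p$ for all $f\in L^p(\T^d)$ and $k\geq0$.
\end{theorem}

We first work on $\R^d$. Let $U_t$ be the operator with symbol $\e^{it|\xi|}\beta(\xi)$, let $K_t$ be its convolution kernel, and put
\[
 (W_jf)(x)=\Bigl(\int_{I_j}|(U_tf)(x)|^2\di{t}\Bigr)^{1/2}.
\]
For a Schwartz function $f$, polar coordinates give
\begin{equation}\label{eq:polar}
 (U_tf)(x)=\int_{1/2}^4\e^{its}\Phi_x(s)\di{s},\qquad
 \Phi_x(s)=\frac{s^{d-1}}{(2\pi)^d}\int_{S^{d-1}}(\beta\hat f)(s\theta)\e^{isx\cdot\theta}\di{\theta}.
\end{equation}

We need two published results. The first is the Stein--Tomas theorem \cite[Ch.~IX]{stein93}: the map $g\mapsto\int_{S^{d-1}}g(\theta)\e^{ix\cdot\theta}\di{\theta}$ is bounded from $L^2(S^{d-1})$ to $L^{p_1}(\R^d)$. It is trivially bounded into $L^\infty$. By \eqref{eq:polar}, Plancherel's theorem in $t$, and Minkowski's inequality, it follows that
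\begin{equation}\label{eq:ST}
 \norm{W_jf}_{p_1}+\norm{W_jf}_\infty\lesssim\norm{f}_2 .
\end{equation}
The second is the wave case of \cite[Theorem~1.4]{lrs12}, which we only need for frequency localized data: if $2+4/d<q<\infty$, $\tau\geq1$, and $\hat g$ is supported in $\tau/2\leq|\xi|\leq4\tau$, then
\[
 \Bigl\|\Bigl(\int_{-1}^1|\e^{it\sqrt{-\Delta}}g|^2\di{t}\Bigr)^{1/2}\Bigr\|_q\lesssim\tau^{d(\frac12-\frac1q)-\frac12}\norm{g}_q .
\]
Since $p_1=2+4/(d-1)$, we can fix such a $q$ with $q<p_1$. Rescaling with $\tau=2^j$ yields
\begin{equation}\label{eq:LRS}
 \norm{W_jf}_q\lesssim2^{jd(1/2-1/q)}\norm{f}_q .
\end{equation}
The main step is to sum over all scales $j$ without loss.

\begin{lemma}\label{le:key}
For $p=p_1$ and $f\in L^p(\R^d)$ we have
\[
 \sum_{j\geq0}2^{jd(1-p/2)}\norm{W_jf}_p^p\lesssim\norm{f}_p^p .
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Localization.} Let $\mathcal D_j$ be the family of dyadic cubes of side $2^j$, and let $\mathcal M$ be the Hardy--Littlewood maximal operator. If $x\in Q\in\mathcal D_j$, $y\notin5Q$, and $t\in I_j$, then $|x-y|\geq2|t|$, so $|K_t(x-y)|\lesssim|x-y|^{-d-1}$ by \eqref{eq:kernel}. Therefore
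\begin{equation}\label{eq:local}
 W_jh\leq W_j(h\one_{5Q})+C\inf_Q\mathcal Mh\qquad\text{on }Q .
\end{equation}
Since $|Q|^{2/p}\leq|Q|$ and $\mathcal M$ is bounded on $L^2$, \eqref{eq:ST} and \eqref{eq:local} imply
\begin{equation}\label{eq:cubes}
 \sum_{Q\in\mathcal D_j}\norm{W_jh}_{L^p(Q)}^2\lesssim\norm{h}_2^2 .
\end{equation}

\emph{Step 2: Level sets.} Put $p_*=2+q(1-2/p)$. Then $q<p_*<p$, because $p_*-q=2-2q/p$ and $p-p_*=(p-q)(1-2/p)$. Let $|f|\leq\one_E$ with $|E|<\infty$, let $\lambda>0$, and set
\[
 \Omega_j=\{x:(W_jf)(x)>\lambda2^{jd/2}\}.
\]
We will prove that
\begin{equation}\label{eq:weak}
 \sum_{j\geq0}2^{jd}|\Omega_j|\lesssim\lambda^{-p_*}|E| .
\end{equation}
By \eqref{eq:ST} and \eqref{eq:local} we have $W_jf\leq C_02^{jd/2}$, so all $\Omega_j$ are empty unless $\lambda\leq C_0$, which we assume from now on. Thus \eqref{eq:weak} implies the same estimate with any larger exponent in place of $p_*$. The sublinear map $f\mapsto2^{-jd/2}(W_jf)(x)$, with the measure $2^{jd}\di{x}$ on the pairs $(x,j)$, is then of restricted weak type for exponents on both sides of $p$. The lemma follows by Marcinkiewicz interpolation \cite[Ch.~V]{sw71}.

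From \eqref{eq:LRS} we obtain
\begin{equation}\label{eq:single}
 2^{jd}|\Omega_j|\lesssim\lambda^{-q}|E| .
\end{equation}
Moreover, \eqref{eq:LRS} and \eqref{eq:local} give $\norm{W_jf}_{L^q(Q)}\lesssim2^{jd/2}$ for $Q\in\mathcal D_j$. Hence
\begin{equation}\label{eq:density}
 |\Omega_j\cap Q|\leq M:=C_1\lambda^{-q},\qquad Q\in\mathcal D_j,
\end{equation}
where we take $C_1\geq2C_0^q$, so that $M\geq2$. Let $j_0$ be the least integer with $2^{j_0(d-1)/2}\geq M$. By \eqref{eq:single}, the terms with $j<j_0$ contribute at most $C\lambda^{-q}|E|\log M\lesssim\lambda^{-p_*}|E|$ to \eqref{eq:weak}. It remains to bound the finite quantity
\[
 Y=\sum_{j=j_0}^J2^{jd}|\Omega_j|
\]
independently of $J$.

\emph{Step 3: Linearization.} Put $\omega_j(x,t)=(U_tf)(x)/(W_jf)(x)$ on $\Omega_j\times I_j$, and $\omega_j=0$ elsewhere. Then $\int|\omega_j(x,t)|^2\di{t}=1$ for $x\in\Omega_j$. We define
\[
 G_j=2^{jd/2}\int_{I_j}U_t^*[\omega_j(\cdot,t)]\di{t}\in L^2(\R^d).
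\]
We have $\langle f,G_j\rangle=2^{jd/2}\int_{\Omega_j}W_jf\geq\lambda2^{jd}|\Omega_j|$, and thus
\begin{equation}\label{eq:dual}
 \lambda Y\leq|E|^{1/2}\Bigl\|\sum_{j=j_0}^JG_j\Bigr\|_2 .
\end{equation}
For $h\in L^2$, H\"older's inequality, \eqref{eq:density}, and \eqref{eq:cubes} give
\[
 |\langle h,G_j\rangle|\leq2^{jd/2}\sum_{Q\in\mathcal D_j}|\Omega_j\cap Q|^{1-1/p}\norm{W_jh}_{L^p(Q)}
 \lesssim\bigl(M^{1-2/p}2^{jd}|\Omega_j|\bigr)^{1/2}\norm{h}_2 .
\]
Consequently,
\begin{equation}\label{eq:diag}
 \norm{G_j}_2^2\lesssim M^{1-2/p}\,2^{jd}|\Omega_j| .
\end{equation}

\emph{Step 4: Different scales.} Let $k\leq j-2$. For $t\in I_j$ and $s\in I_k$ we have $2^{j-2}\leq|t-s|\leq2^{j+1}$. The symbol of $U_tU_s^*$ is $\e^{i(t-s)|\xi|}\beta(\xi)^2$, so \eqref{eq:kernel} shows that
\[
 |\langle G_k,G_j\rangle|\lesssim2^{(j+k)d/2}\,2^{-j(d-1)/2}\int_{\Omega_j}Z(x)\di{x},
\]
where
\[
 Z(x)=\int_{\Omega_k}\int_{I_j}\int_{I_k}|\omega_j(x,t)|\,|\omega_k(y,s)|\,\kappa\di{s}\di{t}\di{y},
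 \qquad\kappa=\bigl(1+\bigl||x-y|-|t-s|\bigr|\bigr)^{-d-4}.
\]
The Cauchy--Schwarz inequality with the weight $\kappa$ gives $Z(x)^2\leq Z_1Z_2$, with
\[
 Z_1=\sup_{t\in I_j}\int_{\Omega_k}\int_{I_k}\kappa\di{s}\di{y},\qquad
 Z_2=\int_{\Omega_k}\sup_{s\in I_k}\int_{I_j}\kappa\di{t}\di{y}.
\]
Since $|t-s|$ differs from $|t|$ by at most $2^k$, we have
\[
 \int_{I_k}\kappa\di{s}\lesssim\bigl(1+2^{-k}\bigl||x-y|-|t|\bigr|\bigr)^{-d-2},\qquad
 \int_{I_j}\kappa\di{t}\lesssim(1+2^{-j}|x-y|)^{-d-2}.
\]
For integers $l\geq1$, the shell $\{y:\bigl||x-y|-|t|\bigr|\leq l2^k\}$ meets at most $Cl^d2^{(j-k)(d-1)}$ cubes of $\mathcal D_k$, and the ball $\{y:|x-y|\leq l2^j\}$ meets at most $Cl^d2^{(j-k)d}$ of them. Using \eqref{eq:density} in each cube and summing over $l$, we find
\[
 Z_1\lesssim M2^{(j-k)(d-1)},\qquad Z_2\lesssim M2^{(j-k)d}.
\]
Hence $Z(x)\lesssim M2^{(j-k)(d-1/2)}$, and
\begin{equation}\label{eq:offdiag}
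 |\langle G_k,G_j\rangle|\lesssim M2^{-k(d-1)/2}\,2^{jd}|\Omega_j| .
\end{equation}

\emph{Step 5: Conclusion.} By the choice of $j_0$ we have $\sum_{k\geq j_0}M2^{-k(d-1)/2}\lesssim1$. We use \eqref{eq:diag} for $|j-k|\leq1$ and \eqref{eq:offdiag} for all other pairs, and obtain
\[
 \Bigl\|\sum_{j=j_0}^JG_j\Bigr\|_2^2\lesssim M^{1-2/p}\,Y .
\]
Now \eqref{eq:dual} yields $Y\lesssim\lambda^{-2}M^{1-2/p}|E|\lesssim\lambda^{-p_*}|E|$. This proves \eqref{eq:weak}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
The case $p=2$ is trivial. By the Riesz--Thorin theorem, applied to $f\mapsto(S_{2^kr}f)(x)$, it suffices to treat $p=p_1$. Let $\tilde S_R$ be the operator on $\R^d$ with symbol $\one_{\{|\xi|\leq R\}}$, and let $f$ be a Schwartz function. We apply Lemma~\ref{le:radius} to $\mathrm d\nu=\Phi_x(s)\di{s}$ from \eqref{eq:polar} and integrate in $x$:
\[
 \int_1^2\norm{\tilde S_rB_0f}_p^p\di{r}\lesssim\sum_{j\geq0}2^{-j(1+p/2)}\norm{W_jf}_p^p .
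\]
For $p=p_1$ we have $1+p/2=d(p/2-1)$, so Lemma~\ref{le:key} applies. Together with the analogue of \eqref{eq:split} and a dilation, this gives
\begin{equation}\label{eq:euclid}
 \int_1^2\norm{\tilde S_{2^kr}f}_{L^p(\R^d)}^p\di{r}\lesssim\norm{f}_{L^p(\R^d)}^p .
\end{equation}

We pass to the torus by de Leeuw's method. Let $g$ be a trigonometric polynomial, and let $\varphi\neq0$ be a Schwartz function whose Fourier transform has compact support. If $R^2\notin\Z$, then $\tilde S_R[\varphi(\eta\,\cdot)g]=\varphi(\eta\,\cdot)S_Rg$ for all small $\eta>0$. For every continuous periodic $h$,
\[
 \lim_{\eta\to0}\eta^d\norm{\varphi(\eta\,\cdot)h}_{L^p(\R^d)}^p=(2\pi)^{-d}\norm{\varphi}_p^p\norm{h}_{L^p(\T^d)}^p .
\]
Thus \eqref{eq:euclid} and Fatou's lemma give $\Av_{k,p}(g)\lesssim\norm{g}_p^p$. For fixed $k$ only finitely many different operators $S_R$ occur, so the estimate extends to $L^p(\T^d)$ by density.
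\end{IEEEproof}

\section{Behavior for $p<2$ and Selection of the Radii}\label{sec:lower}

For $p<2$ a single estimate describes the averages above, at, and below the critical exponent.

\begin{theorem}\label{th:lower}
Let $1\leq p<2$, $\sigma=d(1/p-1/p_0)$, and $f\in L^p(\T^d)$.
\begin{enumerate}
\item If $p_0<p<2$, then $\Av_{k,p}(f)\lesssim\norm{f}_p^p$ for all $k\geq0$.
\item If $p=p_0$, then $\frac1L\sum_{k=0}^{L-1}\Av_{k,p}(f)\lesssim\norm{f}_p^p$ for all $L\geq1$.
\item If $1<p<p_0$, then $\sum_{k\geq0}2^{-k\sigma p}\Av_{k,p}(f)\lesssim\norm{f}_p^p$.
\item If $p=1$, then $\lim_{k\to\infty}2^{-k\sigma}\Av_{k,1}(f)=0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\alpha=d(1/p-1/2)=\sigma+1/2$. We define
\[
 (U_{k,t}f)(x)=\sum_n\e^{it2^{-k}|n|}\beta(2^{-k}n)c_n(f)\e^{in\cdot x}=\int_{\R^d}2^{kd}K_t(2^kz)f(x-z)\di{z},
\]
and denote by $(W_{k,j}f)(x)$ its norm in $L^2(I_j,\mathrm dt)$. We apply Lemma~\ref{le:radius}, with exponent $2$, to the measure which has the mass $\beta(2^{-k}n)c_n(f)\e^{in\cdot x}$ at $2^{-k}|n|$ for each $n$. By \eqref{eq:split}, H\"older's inequality in $r$, and the subadditivity of $a\mapsto a^{p/2}$, we obtain
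\begin{equation}\label{eq:lower1}
 \Av_{k,p}(f)\lesssim\norm{f}_p^p+\sum_{j\geq0}2^{-jp}\norm{W_{k,j}f}_p^p .
\end{equation}

For $l\geq0$ let $\mathcal Q_l$ be the partition of $\T^d$ into $2^{ld}$ congruent cubes. For $Q\in\mathcal Q_l$ let $Q^*$ be the $2^{1-l}$-neighborhood of $Q$ in $\T^d$. These neighborhoods have bounded overlap. We set
\[
 b_{k,l}=\sum_{Q\in\mathcal Q_l}\bigl(2^{-k\alpha}\norm{B_k(f\one_{Q^*})}_2\bigr)^p .
\]
From \eqref{eq:young} and \eqref{eq:embedding} we get, uniformly in $l$,
\begin{equation}\label{eq:lower2}
 \sup_kb_{k,l}\lesssim\norm{f}_p^p,\qquad\text{and}\qquad\sum_{k\geq0}b_{k,l}\lesssim\norm{f}_p^p\quad\text{if }p>1 .
\end{equation}

Given $j$ and $k$, let $l=\max(k-j,0)$. On each $Q\in\mathcal Q_l$ we have
\[
 W_{k,j}f\leq W_{k,j}(f\one_{Q^*})+C2^{j/2}\int_{\R^d}\frac{2^{kd}\,|f(\cdot-z)|}{(1+2^k|z|)^{d+1}}\di{z}.
\]
For $l=0$ this is trivial. For $l>0$ it follows from \eqref{eq:kernel}, because $x\in Q$ and $x-z\notin Q^*$ imply $2^k|z|\geq2^{j+1}$. The last integral has $L^p(\T^d)$-norm at most $C\norm{f}_p$. Further, H\"older's inequality and Parseval's identity give
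\[
 \norm{W_{k,j}(f\one_{Q^*})}_{L^p(Q)}\lesssim2^{-l\alpha}2^{j/2}\norm{B_k(f\one_{Q^*})}_2 .
\]
Summing over $Q$, we see that
\[
 2^{-jp}\norm{W_{k,j}f}_p^p\lesssim2^{-jp/2}\bigl(\norm{f}_p^p+2^{(k-l)\alpha p}b_{k,l}\bigr).
\]
For $j\geq k$ the right-hand side decreases geometrically in $j$, and for $j\leq k$ we have $k-l=j$. So \eqref{eq:lower1} becomes
\begin{equation}\label{eq:lower3}
 \Av_{k,p}(f)\lesssim\norm{f}_p^p+\sum_{l=0}^k2^{(k-l)\sigma p}\,b_{k,l}.
\end{equation}

If $\sigma<0$, the first bound in \eqref{eq:lower2} proves assertion~1). If $\sigma=0$, we sum \eqref{eq:lower3} over $k<L$ and use the second bound in \eqref{eq:lower2} for each of the $L$ values of $l$. This proves~2). If $\sigma>0$, we multiply \eqref{eq:lower3} by $2^{-k\sigma p}$, which leaves the summable weights $2^{-l\sigma p}$. For $p>1$, summation over $k$ gives~3). For $p=1$ we get $2^{-k\sigma}\Av_{k,1}(f)\lesssim\norm{f}_1$. Since 4) holds for trigonometric polynomials, it follows for all $f$ by density.
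\end{IEEEproof}

We can now give a rule for choosing the radii. Let $e_m(f)$ be the $L^p$-distance from $f$ to the trigonometric polynomials with spectrum in $|n|\leq2^m$.

\begin{corollary}\label{co:rule}
Let $p_0\leq p\leq p_1$, $f\in L^p(\T^d)$, and $m\geq0$. Put $J_m=[2^{m+1},2^{m+2}]$ if $p>p_0$, and $J_m=[2^{m+1},4^{m+1}]$ if $p=p_0$. If $R_m$ minimizes $\norm{S_Rf-V_mf}_p$ over $R\in J_m$, then
\[
 \norm{f-S_{R_m}f}_p\lesssim e_m(f).
\]
In particular, $S_{R_m}f\to f$ in $L^p$. Moreover,
\begin{equation}\label{eq:logmean}
 \lim_{N\to\infty}\frac1{\log N}\int_1^N\norm{f-S_Rf}_p^p\,\frac{\mathrm dR}R=0 .
\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $g$ be a polynomial with spectrum in $|n|\leq2^m$ and $\norm{f-g}_p=e_m(f)$. We have $V_mg=g$, and $S_Rg=g$ for $R\geq2^m$. Hence $\norm{f-V_mf}_p\lesssim e_m(f)$. Theorems~\ref{th:upper} and~\ref{th:lower}, applied to $f-g$ and with $L=2m+2$ if $p=p_0$, give some $R\in J_m$ with $\norm{f-S_Rf}_p\lesssim e_m(f)$. By minimality,
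\[
 \norm{f-S_{R_m}f}_p\leq2\norm{f-V_mf}_p+\norm{f-S_Rf}_p\lesssim e_m(f).
\]
The same theorems show that the upper limit in \eqref{eq:logmean} is at most $Ce_m(f)^p$ for every $m$, and $e_m(f)\to0$.
\end{IEEEproof}

\begin{remark}
In the setting of Section~\ref{sec:system}, each $R_m$ is determined by finitely many samples of $F$. By \eqref{eq:system}, the same radii give $T_{R_m}F\to TF$ in $\PW_\pi^p$ for all stable LTI systems, uniformly for $\norm{T}\leq1$.
\end{remark}

\section{Strong Divergence and Divergence Speed}\label{sec:div}

We turn to the exponents outside $[p_0,p_1]$, for which we put
\[
 \sigma(p)=\begin{cases}d(1/p-1/p_0),&1\leq p<p_0,\\ d(1/p_1-1/p),&p_1<p\leq\infty .\end{cases}
\]
Given positive numbers $\{\epsilon_k\}_{k\geq0}$, we ask whether some $f\in X^p$ satisfies
\begin{equation}\label{eq:speed}
 \norm{S_Rf}_p\geq\epsilon_kR^{\sigma(p)}\qquad\text{for all large $k$ and all }R\in[2^k,2^{k+1}).
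\end{equation}

\begin{theorem}\label{th:above}
Let $p_1<p\leq\infty$. There is an $f\in X^p$ satisfying \eqref{eq:speed} if and only if $\sum_k\epsilon_k^{p_1}<\infty$. In this case one continuous function satisfies \eqref{eq:speed} for all $p\in(p_1,\infty]$.
\end{theorem}

The function is a sum of spherical waves. A wave of frequency about $R$ on an annulus of radius $\rho$ produces a peak of height $(R\rho)^{(d-1)/2}$ at its center, but only for an interval of radii of length about $1/\rho$. To cover a dyadic interval we need about $R\rho$ waves, and these fit disjointly into the torus if $R\rho^{d+1}$ is small.

We make two preparations. For a bounded nonnegative sequence $a\neq0$, the \emph{regularization} $a_k^\sharp=\sup_l2^{-|k-l|/10}a_l$ is positive and dominates $a$. Its consecutive ratios lie between $2^{-1/10}$ and $2^{1/10}$. It belongs to $\ell^r$, or tends to zero, whenever $a$ does.

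Next, we compare $D_R$ with $\tilde D_R(x)=\int_{|\xi|\leq R}\e^{i\xi\cdot x}\di{\xi}$. The asymptotics of the Bessel function $J_{d/2}$ give $|\tilde D_R(x)|\lesssim R^{(d-1)/2}|x|^{-(d+1)/2}$ and, for $R|x|\geq1$,
\begin{equation}\label{eq:bessel}
 \tilde D_R(x)=\gamma_dR^{\frac{d-1}2}|x|^{-\frac{d+1}2}\Bigl(\cos\bigl(R|x|-\tfrac{(d+1)\pi}4\bigr)+O\bigl((R|x|)^{-1}\bigr)\Bigr)
\end{equation}
with $\gamma_d>0$. Let $\vartheta(x)=\prod_{i=1}^d\frac{\sin(x_i/2)}{x_i/2}$. Then $\vartheta D_R$ is the integral of $\e^{i\xi\cdot x}$ over the unit cubes centered at the lattice points $|n|\leq R$. Their union differs from the ball by a set of measure $O(R^{d-1})$. By Plancherel's theorem,
\begin{equation}\label{eq:compare}
 \norm{\vartheta D_R-\tilde D_R}_{L^2(\R^d)}\lesssim R^{(d-1)/2},\qquad R\geq1 .
\end{equation}
Since $\vartheta$ is bounded below on $[-\pi,\pi]^d$, it follows that
\begin{equation}\label{eq:tail}
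 \norm{D_R}_{L^2(\{x\in\T^d:\,|x|\geq\tau\})}\lesssim R^{(d-1)/2}\tau^{-1/2},\qquad0<\tau\leq1 .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:above}]
\emph{Necessity.} Assume \eqref{eq:speed}. By \eqref{eq:split} and Nikol'ski\u{\i}'s inequality,
\[
 \epsilon_k\lesssim2^{-k\sigma(p)}\norm{f}_p+\norm{S_RB_kf}_{p_1}
\]
for all large $k$ and all $R\in[2^k,2^{k+1})$. We average in $R$ and apply Theorem~\ref{th:upper} to $B_kf$. This gives $\epsilon_k\lesssim2^{-k\sigma(p)}\norm{f}_p+\norm{B_kf}_{p_1}$. Interpolation between $L^2$ and $L^\infty$ shows that $\sum_k\norm{B_kf}_{p_1}^{p_1}\lesssim\norm{f}_{p_1}^{p_1}$. Hence $\sum_k\epsilon_k^{p_1}<\infty$.

\emph{Construction.} Assume $\sum_k\epsilon_k^{p_1}<\infty$. There are positive sequences with $h_k\to0$, $\sum_km_k<\infty$, and $\epsilon_k\leq h_km_k^{1/p_1}$. We replace both by their regularizations and put
\[
 \rho_k=(2^{-k}m_k)^{\frac1{d+1}},\qquad H_k=(2^k\rho_k)^{\frac{d-1}2}=2^{kd/p_1}m_k^{1/p_1}.
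\]
Then $\rho_k$ decreases to zero, while $2^k\rho_k$ and $h_kH_k$ grow exponentially. Let $A\geq5$ be a number to be fixed below. For $k\geq k_0$ we set
\[
 \Lambda_k=[2^k,2^{k+1})\cap\Bigl(2^k+\frac1{2\rho_k}\Z\Bigr),\qquad\Lambda=\bigcup_{k\geq k_0}\Lambda_k,
\]
and we write $\rho(\mu)=\rho_k$ and $h(\mu)=h_k$ for $\mu\in\Lambda_k$. Here $k_0=k_0(A)$ is so large that $A\rho_k\leq1$ and $2^k\rho_k\geq1$ for $k\geq k_0$, and that balls of radii $A\rho(\mu)$, $\mu\in\Lambda$, have total volume less than $(2\pi)^d$. This is possible because $\Lambda_k$ has at most $3\cdot2^k\rho_k$ elements, so that the total volume is at most $CA^d\sum_{k\geq k_0}m_k$. All constants below are independent of $A$ and $k_0$.

We run through $\lambda\in\Lambda$ in increasing order and choose $x_\lambda\in\T^d$ outside all balls with center $x_\mu$ and radius $A\rho(\mu)$, $\mu<\lambda$. In the distance of the torus we then have
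\begin{equation}\label{eq:separated}
 |x_\lambda-x_\mu|\geq A\max(\rho(\lambda),\rho(\mu)),\qquad\lambda\neq\mu .
\end{equation}
We fix $\chi\in C_c^\infty((1,2))$ with $0\leq\chi\leq1$, $\chi\neq0$, and define
\[
 g_\mu(x)=\chi\Bigl(\frac{|x-x_\mu|}{\rho(\mu)}\Bigr)\e^{i\mu|x-x_\mu|},\qquad f=\sum_{\mu\in\Lambda}h(\mu)g_\mu .
\]
The supports are disjoint and $h(\mu)\to0$. Thus the series converges uniformly, and $f$ is continuous.

Let $k$ be large, $R\in[2^k,2^{k+1})$, and $\rho=\rho_k$. We choose $\lambda\in\Lambda_k$ with $|R-\lambda|\leq1/(2\rho)$ and estimate $(S_Rf)(x_\lambda)$.

\emph{The main term.} We have
\[
 (2\pi)^d(S_Rg_\lambda)(x_\lambda)=\int D_R(y)\chi(|y|/\rho)\e^{i\lambda|y|}\di{y}.
\]
Write $D_R-\tilde D_R=(\vartheta D_R-\tilde D_R)+(1-\vartheta)D_R$. By \eqref{eq:compare}, \eqref{eq:tail}, and $|1-\vartheta(y)|\lesssim|y|^2$, this difference has $L^2$-norm $O(R^{(d-1)/2})$ on $\rho\leq|y|\leq2\rho$. Replacing $D_R$ by $\tilde D_R$ therefore changes the integral by $O(H_k\rho^{1/2})$. We insert \eqref{eq:bessel}, split the cosine into two exponentials, and integrate the term of frequency $\lambda+R$ by parts. With a constant $\gamma>0$ this yields
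\[
 |(S_Rg_\lambda)(x_\lambda)|=\gamma(R\rho)^{\frac{d-1}2}\left|\int_1^2\chi(r)r^{\frac{d-3}2}\e^{i(\lambda-R)\rho r}\di{r}\right|+O\Bigl(H_k\rho^{1/2}+\frac{H_k}{R\rho}\Bigr).
\]
Since $|(\lambda-R)\rho r|\leq1$, the real part of the last integral is bounded below by a positive constant. So there is a $c>0$ with
\begin{equation}\label{eq:mainterm}
 |(S_Rg_\lambda)(x_\lambda)|\geq cH_k\qquad\text{for all large }k .
\end{equation}

\emph{The other terms.} Let $\mu\in\Lambda_l$, $\mu\neq\lambda$. By \eqref{eq:separated}, the support of $g_\mu$ has distance at least $A\rho_l/2$ from $x_\lambda$. The Cauchy--Schwarz inequality and \eqref{eq:tail} give
\begin{equation}\label{eq:space}
 |(S_Rg_\mu)(x_\lambda)|\lesssim A^{-1/2}(R\rho_l)^{(d-1)/2}.
\end{equation}
For a second bound we apply \eqref{eq:kernel} with $\phi=\chi(|\cdot|)$ and $t=\mu\rho_l$. For every $N$,
\[
 |c_n(g_\mu)|\lesssim\rho_l^d(\mu\rho_l)^{-\frac{d-1}2}\bigl(1+\rho_l\bigl||n|-\mu\bigr|\bigr)^{-N}.
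\]
For $j\geq1$ there are at most $Cj^d\mu^{d-1}/\rho_l$ lattice points with $\rho_l\bigl||n|-\mu\bigr|\leq j$, because $\rho_l\leq1\leq\mu\rho_l$. Since $g_\mu(x_\lambda)=0$, the parts $|n|\leq R$ and $|n|>R$ of the Fourier series of $g_\mu$ have the same modulus at $x_\lambda$. One of them contains only terms with $\bigl||n|-\mu\bigr|\geq|R-\mu|$. Summing these terms, we obtain, for every $N$,
\begin{equation}\label{eq:frequency}
 |(S_Rg_\mu)(x_\lambda)|\lesssim H_l(1+\rho_l|R-\mu|)^{-N}.
\end{equation}

If $|l-k|\geq2$, then $|R-\mu|\geq\mu/2$. By \eqref{eq:frequency} with $N=d+1$, all these terms together contribute at most $C\sum_{l\geq0}(2^l\rho_l)^{-(d+1)/2}\lesssim1$ to $(S_Rf)(x_\lambda)$.

If $|l-k|\leq1$, then $\rho_l$, $h_l$, $H_l$ are comparable to $\rho_k$, $h_k$, $H_k$. We take the geometric mean of \eqref{eq:space} and \eqref{eq:frequency} with $N=4$. By the spacing of $\Lambda_l$, these terms contribute at most
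\[
 CA^{-1/4}h_kH_k\sum_{|l-k|\leq1}\sum_{\mu\in\Lambda_l}(1+\rho_l|R-\mu|)^{-2}\lesssim A^{-1/4}h_kH_k .
\]

Together with \eqref{eq:mainterm} we have shown that
\[
 \norm{S_Rf}_\infty\geq(c-CA^{-1/4})h_kH_k-C .
\]
We fix $A$ with $CA^{-1/4}\leq c/2$. Since $h_kH_k\to\infty$, it follows for all large $k$ that $\norm{S_Rf}_\infty\gtrsim h_kH_k\gtrsim\epsilon_kR^{d/p_1}$. Nikol'ski\u{\i}'s inequality gives $\norm{S_Rf}_p\gtrsim R^{-d/p}\norm{S_Rf}_\infty$, with a constant independent of $p$. Hence a constant multiple of $f$ satisfies \eqref{eq:speed} for all $p>p_1$.
\end{IEEEproof}

Below $p_0$ a single singularity suffices, and the condition on $\{\epsilon_k\}$ is different.

\begin{theorem}\label{th:below}
For $1<p<p_0$ there is an $f\in L^p(\T^d)$ satisfying \eqref{eq:speed} if and only if $\sum_k\epsilon_k^p<\infty$. For $p=1$ there is such an $f$ if and only if $\epsilon_k\to0$.
\end{theorem}

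\begin{IEEEproof}
If \eqref{eq:speed} holds, then $\epsilon_k^p\leq2^{-k\sigma(p)p}\Av_{k,p}(f)$ for large $k$. So the conditions are necessary by Theorem~\ref{th:lower}.

For the converse, let $a\in\ell^p$ be the regularization of $\{\epsilon_k\}$ if $p>1$. If $p=1$ we use a telescoping sum as in \cite{bm15}: we put $\bar\epsilon_k=\max_{l\geq k}\epsilon_l$ and let $a\in\ell^1$ be the regularization of $\{\bar\epsilon_k-\bar\epsilon_{k+1}\}$. We define
\[
 \delta_l=2^{-ld(1-1/p)}a_l,\qquad w_k=\sum_{l\geq k}\delta_l .
\]
In both cases $2^{-kd(1-1/p)}\epsilon_k\leq w_k<\infty$. Let
\[
 v_l(x)=\sum_n\psi(2^{-l}n)\e^{in\cdot x},\qquad f=\sum_{l\geq0}\delta_lv_l .
\]
By Poisson summation, $|v_l(x)|\lesssim2^{ld}(1+2^l|x|)^{-d-1}$ on $[-\pi,\pi]^d$. Thus the series converges in $L^1$, and
\[
 |f(x)|\lesssim2^{jd/p}\sum_l2^{-|j-l|}a_l\qquad\text{for }2^{-j}\leq|x|\leq2^{1-j}.
\]
Young's inequality on $\Z$ shows that $f\in L^p$.

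We have $c_n(f)=w(n)$, where $w(\xi)=\sum_l\delta_l\psi(2^{-l}\xi)$. For $k\geq1$ and $1/2\leq|\xi|\leq4$,
\[
 w(2^k\xi)=w_{k+2}+\sum_{l=k-1}^{k+1}\delta_l\psi(2^{k-l}\xi),
\]
and the three coefficients satisfy $\delta_l\lesssim\delta_{k+2}\leq w_{k+2}$. Therefore the functions $\phi_k(\xi)=w_k\beta(\xi)/w(2^k\xi)$ form a bounded subset of $C_c^\infty(\R^d)$. For $R\in[2^k,2^{k+1})$ we have
\[
 \phi_k(2^{-k}D)S_Rf=w_k(D_R-v_{k-1}).
\]
Using \eqref{eq:young}, \eqref{eq:lebesgue}, and $\norm{v_{k-1}}_1\lesssim1$, we conclude for large $k$ that
\[
 \norm{S_Rf}_p\gtrsim\norm{S_Rf}_1\gtrsim w_kR^{\frac{d-1}2}\gtrsim\epsilon_kR^{\frac dp-\frac{d+1}2}=\epsilon_kR^{\sigma(p)}.
\]
Hence a constant multiple of $f$ satisfies \eqref{eq:speed}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Clearly 1) implies 2). If $p\notin[p_0,p_1]$, then $\sigma(p)>0$, and Theorem~\ref{th:above} or~\ref{th:below} with $\epsilon_k=(k+1)^{-1}$ gives an $f\in X^p$ with $\norm{S_Rf}_p\to\infty$. So 2) implies 3). Finally, 3) implies 1) by Corollary~\ref{co:rule}.
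\end{IEEEproof}

\section{Discussion}

\subsection{Strong Divergence and Operator Norms}

It is asked in \cite{bm15} whether the uniform boundedness principle has an analogue for strong divergence. Theorem~\ref{th:main} shows that, even for a classical process, the operator norms cannot decide the matter. Let $2d/(d-1)<p\leq p_1$, so that $p'<p_0$. The operators $S_R$ on $L^p$ and on $L^{p'}$ are adjoint to each other. They have equal norms, which by Theorem~\ref{th:below} grow at least like a positive power of $R$. Yet every function in $L^p$ has a convergent subsequence, whereas some functions in $L^{p'}$ have no bounded subsequence. In the plane, $L^6$ and $L^{6/5}$ are such a pair.

The norms do not determine the speed either. On both $L^1(\T^2)$ and $C(\T^2)$ they are of order $R^{1/2}$. In $L^1$, strong divergence can come arbitrarily close to this speed, as it does for the series in \cite{bm15}. For continuous functions, Theorem~\ref{th:above} shows that
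\[
 \liminf_{R\to\infty}\frac{(\log R)^{\theta}}{R^{1/3}}\norm{S_Rf}_\infty>0
\]
is possible if and only if $\theta>1/6$. Thus adaptive truncation gains a power of $R$ here, although it cannot restore convergence for all $f$.

\subsection{Final Remarks and Future Work}

At $p=p_0$, averaging over a single dyadic interval does not suffice. For $f=v_{k+1}$ and $2^k\leq R\leq2^{k+1}$ we have $S_Rf=D_R$ and $\norm{f}_{p_0}\lesssim R^{(d-1)/2}$, while \eqref{eq:bessel} and \eqref{eq:compare} give $\norm{D_R}_{p_0}\gtrsim R^{(d-1)/2}(\log R)^{1/p_0}$ for large $R$. A whole dyadic interval of radii can therefore be bad. Theorem~\ref{th:lower} says that, for a fixed function, this happens only for a small proportion of the intervals.

The proof at $p_0$ uses only orthogonality and localization, whereas the proof at $p_1$ depends on the curvature of the sphere. It would be interesting to find the range of adaptive convergence for other convex passbands, and to know whether the endpoint $p_1$ persists for eigenfunction expansions on arbitrary compact manifolds.

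\end{document}
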